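# Equal effects across groups: which linear causal effects are identified, and from how many groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers often assume that causal effects are the same across sites, periods or siblings, although the confounding is not. We study what this equality constraint identifies in acyclic linear models with a known graph, when the error covariances of the groups are generic. A max-flow criterion assigns to each direct or total effect a number $m$, possibly infinite. The effect is not identified from fewer than $m$ groups, and it is a rational function of the covariances of $2m+1$ groups. Both bounds are attained for every finite $m$.

We then add arbitrary linear constraints among effects, and equiconfounding constraints of star or common-cause form. With $3d+1$ groups, where $d$ is the largest in-degree, the identified set is an affine space that no further group can shrink. Identifiability is then decidable in randomized polynomial time. With polynomially many groups, the set can also be computed efficiently. We give applications to two-period data, difference-in-differences and network interference.

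## 1 Introduction

Many identification strategies assume that two structural parameters are equal. Zhang, Cinelli, Chen and Pearl (2021) showed that difference-in-differences, interference and benchmarking share this form. They gave a sufficient criterion for constraints among the edges into one node, and called for a systematic algorithm.

However, even without such constraints, we know of no efficient complete method for a single population. Instrumental sets, half-treks and auxiliary cutsets are sufficient but not necessary (Brito and Pearl, 2002; Foygel et al., 2012; Kumor et al., 2020). Complete methods take exponential time (Dörfler et al., 2024), bound the degree of the formula (Hollering et al., 2026), or restrict the graph, for instance to trees (arXiv:2612.49087).

In this paper we show that one common equality constraint makes the problem tractable on every acyclic graph: several groups share their effects, and each has its own error covariance.

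- **Theorem 1** determines from the graph whether some number of groups identifies a given effect. If so, it places the least such number between $m$ and $2m+1$.
- **Theorem 2** gives the exact identified set from $3d+1$ groups, under arbitrary linear constraints on effects and two standard forms of equiconfounding.
- **Theorem 3** computes that set from polynomially many groups.

These results require error covariances that differ generically between groups. They do not settle the single-population problem.

## 2 Preliminaries

**Linear Structural Causal Models.** Let $\Lambda$ be the strictly upper triangular matrix of direct effects, with columns $\lambda_v$, and let $\Omega=(\omega_{ab})$ be the error covariance. The entry $H(a,b)$ of $H=(I-\Lambda)^{-1}$ is the total effect of $a$ on $b$. The observed covariance is $\Sigma=H^T\Omega H$. Variables have the same units in every group and are not standardized.

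**Causal Graph.** The graph is $G=(V,D,B)$, with nodes $1,\dots,n$ in topological order, directed edges $D$ and bidirected edges $B$. We write $\mathrm{pa}(v)$ for the parents of $v$, and $d=\max_v|\mathrm{pa}(v)|\ge1$. The set $N[w]$ consists of $w$ and its bidirected neighbors. Two distinct nodes with no bidirected edge form an *unconfounded pair*.

**Half-Treks.** A half-trek from $w$ to $p$ is a node $a\in N[w]$ together with a directed path, possibly of length zero, from $a$ to $p$. Half-treks are *disjoint* if their directed paths share no node.

**Genericity.** A statement holds *generically* if it holds outside a proper algebraic subset, and hence almost everywhere.

## 3 Motivating Examples and Related Work

### 3.1 Groups and Repeated Measurements

Let $x_1\to y_1$ and $x_2\to y_2$, with every pair confounded except $\{y_1,y_2\}$. There is no instrument. One population gives one equation in the two effects:

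$$\sigma_{y_1y_2}=\lambda_1\sigma_{x_1y_2}+\lambda_2\sigma_{y_1x_2}-\lambda_1\lambda_2\,\sigma_{x_1x_2}.\tag{1}$$

Two groups leave two solutions, and three groups leave one.

Equality constraints across groups go back to Jöreskog (1971). The basic model of Rigobon (2003) and the method of Rothenhäusler et al. (2015) identify effects from diagonal changes in the error covariance. Here every confounding path may change.

### 3.2 Equiconfounding

Difference-in-differences assumes $\omega_{xw}=\omega_{xy}$, where $x$ is the treatment and $w,y$ are the earlier and later outcomes (Kim and Steiner, 2019). The tied edges share an endpoint. Chalak (2013) also studies a common cause that affects several variables equally, which ties the edges of a clique. We allow both forms.

### 3.3 Interference

Under interference, one may assume that all units have the same direct and spillover effects. Bramoullé et al. (2009) characterize the networks that identify such effects in the linear-in-means model. We allow an arbitrary acyclic graph of variables within each unit.

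### 3.4 Closest Results

Tramontano et al. (2024) give a complete max-flow criterion for a single population with non-Gaussian errors. For direct effects, our criterion reduces to theirs when the number of groups is unlimited and there are no further constraints. Draisma et al. (2013) describe the matrices that preserve the zero pattern of a symmetric matrix, which gives the untied case of Lemma 2. Our contributions are the bounds for each finite number of groups, the treatment of further equality constraints, and the algorithms.

The proofs adapt three known ideas: the half-trek rank argument of Foygel et al. (2012), the comparison of tangent spaces of Connelly (2005), and the dimension count of Sontag (2002).

## 4 Problem Setup

**Definition 1** ($K$-group model). *We observe $\Sigma_k=H^T\Omega_kH$ for $k=1,\dots,K$, where $\Lambda\in\mathcal C$ and each $\Omega_k\in\mathcal S$ is positive definite.*

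1. *$\mathcal C$ is a nonempty affine space of matrices supported on $D$, given by rational linear equations. It is* local *if each equation involves only edges into one node.*
2. *$\mathcal S$ is the space of symmetric matrices that have a free diagonal, vanish on unconfounded pairs, and obey the* ties. *The ties partition $B$ into classes and prescribe nonzero rational ratios within each class.*

*The ties are* admissible *if each class is either a star or a clique with $\omega_{ab}$ proportional to $\alpha_a\alpha_b$ for a known vector $\alpha$. There are* no ties *if every class is a single edge.*

For a candidate $\Lambda'$, put $U=H(I-\Lambda')=I+H(\Lambda-\Lambda')$. Its residuals have covariance $U^T\Omega_kU$, which is automatically positive definite. The identified set is therefore

$$F_K=\{\Lambda'\in\mathcal C:\ U^T\Omega_kU\in\mathcal S\ \text{ for all }k\le K\}.\tag{2}$$

Its linearization, for a direction $\Delta$ of $\mathcal C$, is

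$$X^T\Omega_k+\Omega_kX\in\mathcal S\quad(k\le K),\qquad X=H\Delta.\tag{3}$$

**Definition 2.** *A direct or total effect $\theta$ is* identified *from $K$ groups if it is constant on $F_K$ for generic parameters. It is* finitely identified *if it takes finitely many values there, and* rationally identified *if it generically equals a rational function of $\Sigma_1,\dots,\Sigma_K$.*

## 5 Searching for Informative Equations

In this section there are no ties and $\mathcal C$ is local. Let $L_v\subseteq\mathbb R^{\mathrm{pa}(v)}$ be the space of permitted changes in $\lambda_v$. For generic $\Lambda$, define linear forms on $L_v$ by

$$h^v_a(\delta)=(H\delta)(a).$$

Give each node $w$ an integer capacity $c_w\ge0$, and draw $c_w$ generic combinations of $\{h_a^v:a\in N[w]\}$. Let $\rho_v(c)$ be the dimension of the span of all the forms drawn.

**Lemma 1.** *If $\mathcal C$ imposes nothing beyond the graph, then $\rho_v(c)$ is the largest number of disjoint half-treks into $\mathrm{pa}(v)$ with at most $c_w$ starting at each $w$. This is a maximum flow.*

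Each unconfounded pair $\{v,w\}$ supplies one equation per group. The unknown coefficients of one endpoint may absorb all these equations, leaving no information for anything else. The next definition removes such pairs.

**Definition 3** (Core). *Fix $m\ge1$ and start with all unconfounded pairs. For a node $v$, give capacity $m$ to its current partners and $0$ to all other nodes. Delete $\{v,w\}$ if raising $c_w$ to $m+1$ increases $\rho_v$. Repeat until no pair can be deleted at either endpoint. The remaining pairs form the* $m$-core. *Let $R_v$ be the union of $N[w]$ over the partners $w$ of $v$ in the core.*

Write the derivative of $\theta$ as $\sum_v g_v(\delta_v)$, where $\delta_v$ is column $v$ of $\Delta$.

- For the direct effect $\lambda_{py}$, we have $g_y(\delta)=\delta(p)$ and all other $g_v=0$.
- For the total effect $H(x,y)$, we have $g_v=H(v,y)\,h_x^v$.

**Definition 4.** *The effect $\theta$* passes at capacity $m$ *if $g_v\in\operatorname{span}\{h_a^v:a\in R_v\}$ for every $v$.*

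Without further constraints, this is a graphical test:

- The effect $\lambda_{py}$ passes exactly when every maximum system of disjoint directed paths from $R_y$ to $\mathrm{pa}(y)$ has a path ending at $p$.
- The effect $H(x,y)$ passes exactly when, for $v=y$ and each ancestor $v$ of $y$, adding $x$ to $R_v$ does not increase the number of disjoint directed paths into $\mathrm{pa}(v)$.

The test then runs in deterministic polynomial time. With local constraints, the ranks can be evaluated at random parameter values, in randomized polynomial time.

**Theorem 1.** *Assume that there are no ties and $\mathcal C$ is local. Let $\theta$ be a direct or total effect.*

1. *If $\theta$ fails at capacity $m$, it is not even finitely identified from $m$ groups.*
2. *If $\theta$ passes at capacity $m$, it is finitely identified from $2m$ groups and rationally identified from $2m+1$ groups.*

*Hence, if $m(\theta)\ge1$ is the least passing capacity and $K(\theta)\ge1$ is the least number of groups that identifies $\theta$, then*

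$$m(\theta)\le K(\theta)\le 2m(\theta)+1.$$

*Either $m(\theta)\le d$ or $m(\theta)=\infty$. For each finite value of $m(\theta)$, both bounds are attained by graphs with no further constraints.*

The intuition behind Theorem 1 is as follows. The linearized equation of a pair has one term for each endpoint. The half-trek criterion orders the nodes so that one of these terms is already known. We show that doubling the number of groups separates the two terms, so no such order is needed. One more group removes the remaining finite ambiguity.

In example (1), both effects pass at capacity one. Now give $y_2$ a second parent, confounded with everything. At capacity one, $y_2$ absorbs the only equation and the core is empty. The effect of $x_1$ on $y_1$ then needs capacity two.

## 6 Adding Further Equality Constraints

We now allow any $\mathcal C$, including constraints between different equations, and any admissible ties. Define

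$$\Gamma=\{U\text{ upper unitriangular}:U^T\mathcal SU\subseteq\mathcal S\},$$

$$\mathfrak n=\{X\text{ strictly upper triangular}:X^T\Omega+\Omega X\in\mathcal S\text{ for all }\Omega\in\mathcal S\}.$$

The group $\Gamma$ describes the ambiguity that no number of groups can remove. Its equations are quadratic, but its solution set is affine.

**Lemma 2.** *If the ties are admissible, then $\Gamma=I+\mathfrak n$.*

Let $s$ be the largest number of directed edges entering an unconfounded pair, or entering the three endpoints of two adjacent tied edges. Set $s=0$ if there are no such pairs or edges. Then $s\le3d$, and $s\le2d$ without ties.

**Theorem 2.** *Let $\mathcal C$ be arbitrary and the ties admissible. For every $\Lambda\in\mathcal C$, every $K\ge s+1$ and generic $\Omega_1,\dots,\Omega_K$, the identified set is the affine space*

$$F_\infty=\{\Lambda'\in\mathcal C:\ H(\Lambda-\Lambda')\in\mathfrak n\}.$$

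*If the derivative of an effect at generic $\Lambda$ vanishes along $F_\infty$, the effect is identified from $s+1$ groups. Otherwise no number of groups identifies it. Which case holds is decidable in randomized polynomial time.*

**Corollary 1.** *Under the same assumptions, let $K_0$ be the least $K$ for which (3) generically forces $\Delta=0$. The least number of groups that identifies all of $\Lambda$ is $K_0$ or $K_0+1$. It is therefore computable to within one in randomized polynomial time.*

Theorem 2 describes $F_\infty$ through the unknown $\Lambda$. The next result recovers it from the data.

**Theorem 3.** *Let $\mathcal C$ be arbitrary and the ties admissible. For every $\Lambda\in\mathcal C$ and generic error covariances, $F_\infty$ can be computed from $\Sigma_1,\dots,\Sigma_K$ with polynomially many arithmetic operations and zero tests, provided that either*

1. *there are no ties and $K\ge(d+1)^2$, or*
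2. *$K\ge\dim\mathcal S$, which is at most $n+|B|$.*

Some restriction on the ties is needed for $F_\infty$ to be affine. Take the edges $a_0\to a_1\to a_2$, $b_0\to b_1\to b_2$ and $b_0\to b_2$. Confound all pairs, and let $\omega_{a_ib_j}$ depend only on $i+j$.

Read the columns of the two blocks of $U$ as monic polynomials $P_i(z)$ and $Q_j(z)$. Then $U\in\Gamma$ means that $P_iQ_j$ depends only on $i+j$, so $P_i=Q_i=(z+t)^i$ for some $t$. The absence of $a_0\to a_2$ requires $t^2-2t\lambda_{a_0a_1}=0$. Thus exactly two solutions generically survive all groups.

## 7 Case Studies

### 7.1 Repeated Measurements

Suppose the variables are measured in $T$ periods, or on $T$ siblings, with the same $\Lambda$ and no directed edges between copies. The errors of an unconfounded pair are uncorrelated within and across copies. All other error covariances are free.

**Corollary 2.** *Assume that there are no ties and $\mathcal C$ is local. An effect that passes at capacity $m$ is rationally identified when $T(T+1)/2\ge2m+1$. An effect that fails at capacity $d$ is identified for no $T$.*

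In particular, **two periods identify every effect that passes at capacity one**. This includes every effect that is finitely identified from one population. It also includes effects, such as those in (1), that are not.

### 7.2 Equiconfounding

In the difference-in-differences model, let the earlier outcome affect both the treatment and the later outcome. The edges are $w\to x$, $w\to y$ and $x\to y$. All pairs are confounded, and $\omega_{xw}=\omega_{xy}$ in each group. One group gives a single equation in three effects.

Let $a,b,c$ be the entries $(w,x),(w,y),(x,y)$ of $X$. Membership in $\mathfrak n$ means

$$a(\omega_{wy}-\omega_{ww})+b\,\omega_{xw}+c\,\omega_{xx}=0\quad\text{for all }\Omega\in\mathcal S.$$

Hence $\mathfrak n=0$. Since $s=3$, four groups identify all three effects.

### 7.3 Interference

Let a block of units lie on a known undirected network with adjacency matrix $W$. Let $\mathbf x_v$ collect the values of variable $v$ over the units, and suppose

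$$\mathbf x_v=\sum_{p\in\mathrm{pa}(v)}(\lambda_{pv}I+\mu_{pv}W)\,\mathbf x_p+\boldsymbol\epsilon_v .$$

The direct effects $\Lambda$ and the spillovers $M=(\mu_{pv})$ may obey any linear constraints. Assume that the error covariances are functions of $W$. That is, $\operatorname{Cov}(\boldsymbol\epsilon_a,\boldsymbol\epsilon_b)=\sum_k\Omega_k(a,b)\Pi_k$, where the $\Pi_k$ are the spectral projections of $W$ and $\Omega_k\in\mathcal S$. Let $q$ be the length of the longest directed path in $G$, and put $\Lambda(t)=\Lambda+tM$.

**Corollary 3.** *Suppose the ties are admissible and $W$ has at least $2s+2q+1$ distinct eigenvalues. This holds for every connected network of diameter at least $2s+2q$. For generic $\Omega_k$, the covariance matrix of the block identifies exactly the affine space of permitted $(\Lambda',M')$ satisfying*

$$(I-\Lambda(t))^{-1}\big(\Lambda(t)-\Lambda'(t)\big)\in\mathfrak n\quad\text{for all }t.$$

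Here the eigenspaces of the network play the role of groups, so one population of blocks suffices.

## 8 Conclusion

When effects are shared and confounding varies generically, a flow computation determines the number of groups that an effect needs, up to a factor of two and one extra group. With enough groups, identification under a broad class of equality constraints becomes a linear problem.

We leave open the exact value of $K(\theta)$. We also do not treat constraints that equate a directed edge with a bidirected edge, as in benchmarking, or estimation from finite samples.

## Appendix: Proofs

### A.1 Auxiliary Lemmas

Let $\Phi$ send $(\Lambda,\Omega_1,\dots,\Omega_K)$ to $(\Sigma_1,\dots,\Sigma_K)$. Its differential is

$$\dot\Sigma_k=H^T\big(X^T\Omega_k+\Omega_kX+\dot\Omega_k\big)H,\qquad X=H\dot\Lambda.\tag{4}$$

So $\ker d\Phi$ projects bijectively onto the solutions of (3). Positive definite matrices form a nonempty open subset of $\mathcal S$. A generic rank may therefore be bounded below using any matrices in $\mathcal S$.

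**Lemma 3.** *Let $\Phi$ and $\theta$ be real polynomial maps on an affine space, with $\theta$ scalar.*

1. *If $d\theta$ generically vanishes on $\ker d\Phi$, then $\theta$ takes finitely many values on a generic fiber. Otherwise it takes infinitely many values on the real fiber near a generic point.*
2. *Let $Z$ be a proper algebraic subset. For generic $\vartheta$, the points $\vartheta'\notin Z$ with $\operatorname{im}d\Phi(\vartheta')=\operatorname{im}d\Phi(\vartheta)$ are dense in the complex fiber through $\vartheta$.*
3. *If $\theta$ is constant on generic complex fibers, it is a rational function of $\Phi$.*

*Proof.* These facts are standard. Part 1 follows from the Jacobian criterion for algebraic dependence and the constant rank theorem.

For part 2, enlarge $Z$ to contain the points where the rank of $d\Phi$ drops. A generic fiber has pure dimension and meets $Z$ in smaller dimension. It lies over a smooth point of the closure of the image. Outside $Z$, the image of $d\Phi$ is the tangent space at that point.

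For part 3, the projection from the image of $(\Phi,\theta)$ to the image of $\Phi$ is generically injective, hence birational in characteristic zero. ∎

**Lemma 4.** *Without ties, $u^T\Psi u'=0$ for all $\Psi\in\mathcal S$ if and only if the supports of $u$ and $u'$ are disjoint and joined by no bidirected edge.*

*Proof.* Taking $\Psi=e_ae_a^T$ shows that the supports are disjoint. If $a\leftrightarrow b$ joined them, then $\Psi=e_ae_b^T+e_be_a^T$ would give the nonzero value $u(a)u'(b)$. The converse is immediate. ∎

**Lemma 5.** *Let $h_1,\dots,h_n$ be any vectors, and define $\rho(c)$ from them as in Section 5.*

1. *$\rho(c)$ is the largest size of a set $A$ such that $(h_a)_{a\in A}$ is independent and each $a\in A$ can be assigned to a node $w$ with $a\in N[w]$, each $w$ receiving at most $c_w$ elements.*
2. *Suppose there are no ties, and $c=m$ on a set $P$ and $0$ elsewhere. For generic $\Omega_1,\dots,\Omega_m\in\mathcal S$, the vectors $\sum_a\Omega_k(a,w)h_a$, for $w\in P$ and $k\le m$, have rank $\rho(c)$.*

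*Proof.* For part 1, expand the exterior product of a maximal independent set of the combinations. Some term is nonzero, and it gives an assignment. Conversely, every assignment is a specialization of the combinations.

In part 2, the rank is at most $\rho(c)$ by specialization. For the reverse inequality, split an optimal assignment into $m$ partial maps $f_k:w\mapsto a$. Each is injective, so it consists of disjoint paths and cycles. Replace each cycle by fixed points, which leaves its image unchanged.

Set $\Omega_k(w,w)=1$ at each fixed point. On each path $w_0\mapsto w_1\mapsto\cdots\mapsto w_j$, set $\Omega_k(w_i,w_{i+1})=\Omega_k(w_{i+1},w_i)=t^i$. Set all other entries to zero. For $i<j$, column $w_i$ divided by $t^i$ tends to $e_{w_{i+1}}$ as $t\to\infty$. The rescaled vectors thus tend to the independent family $(h_a)_{a\in A}$, and are independent for large $t$. ∎

**Proof of Lemma 1.** The Lindström–Gessel–Viennot lemma says that the generic rank of $H[A,P]$ is the largest number of disjoint directed paths from $A$ to $P$ (see Sullivant et al., 2010). Combine this with Lemma 5(1).

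For the flow, join a source to a new node $w^*$ with capacity $c_w$, and join $w^*$ to each $a\in N[w]$. Keep the directed edges of $G$, give the original nodes capacity one, and join $\mathrm{pa}(v)$ to a sink. ∎

The graphical form of Definition 4 follows from the same rank formula. The vector $e_p$ lies in a row space exactly when deleting column $p$ lowers the rank.

### A.2 Proof of Theorem 1

Put $r_{vwk}=\sum_a\Omega_k(a,w)h_a^v$. System (3) says that, for each unconfounded pair and each $k$,

$$r_{vwk}(\delta_v)+r_{wvk}(\delta_w)=0.\tag{5}$$

We first record what deletion and survival mean for $m$ generic groups.

**(a) If $\{v,w\}$ is deleted at $v$, the $m$ forms $r_{vwk}$ are independent modulo $g_v$ and the forms $r_{vw'k}$ of the other current partners $w'$.**

Let $J$ be the span of the generic combinations drawn from the other partners. Let $e$ be the dimension of $\operatorname{span}\{h_a^v:a\in N[w]\}$ modulo $J$. Then $\rho_v=\dim J+\min(c_w,e)$, so deletion means $e\ge m+1$. Modulo $J$ and $g_v$, that dimension is still at least $m$. Now apply Lemma 5(2) in the quotient by $g_v$, once with $w$ and once without it. The ranks differ by $m$, as claimed.

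Deleting other pairs can only increase $e$, so the core does not depend on the order of deletion. Also $e\le d$, so nothing is deleted when $m\ge d$. Hence $m(\theta)\le d$ or $m(\theta)=\infty$.

**(b) The forms $r_{vwk}$, over core partners $w$ and $k\le m$, span $\{h_a^v:a\in R_v\}$.**

Otherwise, by Lemma 5, an optimal assignment fails to span some $h_a^v$ with $a\in N[w]$ for a core partner $w$. Raising $c_w$ would let us add $a$, so the pair could be deleted.

**Part 1.** Suppose $\theta$ fails at node $v_0$. Choose $\delta_{v_0}$ annihilated by all $h_a^{v_0}$ with $a\in R_{v_0}$, but not by $g_{v_0}$. Set the other columns to zero. This solves (5) on the core, and $d\theta\ne0$ in this direction.

Restore the deleted pairs in reverse order. Suppose $\{v,w\}$ was deleted at $v$. By (a), we can change $\delta_v$ to satisfy its $m$ equations without changing $g_v(\delta_v)$ or any equation already present. We end with a solution of the whole system on which $d\theta\ne0$. Lemma 3(1) proves part 1.

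**Part 2, with $2m$ groups.** We claim that, generically, every solution of (5) satisfies

$$(H\delta_v)(a)=0\quad\text{for all }v\text{ and all }a\in R_v.\tag{6}$$

Every core equation is a linear combination of the equations (6). It therefore suffices to find, for generic $\Lambda$, one choice of $2m$ matrices in $\mathcal S$ whose core equations have the same rank as (6).

Take generic $\Omega_1,\dots,\Omega_m$ and set

$$\Omega_{m+k}(a,b)=t^{\max(a,b)}\,\Omega_k(a,b).$$

Consider a core pair with $v<w$. Its equation in group $m+k$ is

$$\sum_a t^{\max(a,w)}\Omega_k(a,w)(H\delta_v)(a)+\sum_b t^{\max(b,v)}\Omega_k(b,v)(H\delta_w)(b)=0.$$

By acyclicity, only $a<v$ and $b<w$ contribute. Every exponent in the first sum equals $w$, and every exponent in the second is smaller. After division by $t^w$, the equation tends to $r_{vwk}(\delta_v)=0$ as $t\to\infty$. Together with the equation in group $k$, this also gives $r_{wvk}(\delta_w)=0$.

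By (b), the limiting system is equivalent to (6). Rank is lower semicontinuous, so the claim follows. If $\theta$ passes, (6) implies $d\theta=0$, and $\theta$ is finitely identified.

**Part 2, with $2m+1$ groups.** Let $\vartheta$ be generic. Let $\vartheta'=(\Lambda',\Omega'_1,\dots,\Omega'_{2m+1})$ lie in its complex fiber, and put $H'=(I-\Lambda')^{-1}$. By Lemma 3(2), it suffices to consider $\vartheta'$ at which the claim holds for the first $2m$ groups and $d\Phi$ has the same image as at $\vartheta$.

For any $\Psi\in\mathcal S$, the vector $(0,\dots,0,H^T\Psi H)$ lies in this image. By (4) at $\vartheta'$, there are $X'=H'\Delta'$ and $\dot\Omega_k\in\mathcal S$ with

$$X'^T\Omega'_k+\Omega'_kX'+\dot\Omega_k=\begin{cases}0,&k\le2m,\\ U^T\Psi U,&k=2m+1.\end{cases}$$

The first $2m$ equations force column $v$ of $X'$ to vanish on $R_v$, for every $v$. The left side of the last equation is therefore zero at every core pair $\{v,w\}$. Thus $u_v^T\Psi u_w=0$ for all $\Psi\in\mathcal S$, where $u_v$ denotes column $v$ of $U$.

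Since $u_w(w)=1$, Lemma 4 shows that $u_v$ vanishes on $N[w]$. So (6) holds for the finite differences $\delta_v=\lambda_v-\lambda'_v$, and $g_v(\delta_v)=0$ for every $v$.

For a direct effect, this says that $\theta(\Lambda')=\theta(\Lambda)$. For a total effect, the identity $H=UH'$ gives

$$H(x,y)-H'(x,y)=\sum_v h_x^v(\delta_v)\,H'(v,y).$$

If $H(v,y)\ne0$, then $h_x^v(\delta_v)=0$. If $H(v,y)=0$ at the generic $\Lambda$, this entry vanishes on all of $\mathcal C$, so $H'(v,y)=0$. The sum is zero, and Lemma 3(3) gives rational identification.

**Sharpness.** Take edges $p_i\to v$ and $q_i\to w$ for $i=1,\dots,m$, and confound every pair except $\{v,w\}$. Below capacity $m$ the core is empty. At capacity $m$ every edge passes.

With $2m$ groups, (5) is a square system whose entries are distinct free parameters. The domain and target of $\Phi$ have equal dimension, so $\Phi$ is generically a local diffeomorphism. The equations

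$$(e_v-\lambda'_v)^T\Sigma_k(e_w-\lambda'_w)=0,\qquad k\le2m,$$

thus form a generic bilinear system. By the multihomogeneous Bézout theorem, it has $\binom{2m}{m}$ distinct complex solutions. This number is even and one solution is real, so a second solution is real. Some edge is therefore not identified, and by symmetry none is. Hence $K(\theta)=2m+1$ for every edge.

If the nodes $q_i$ are removed, the least passing capacity is still $m$. The equations are now linear and $m$ groups determine $\lambda_v$, so $K(\theta)=m$. ∎

### A.3 Proof of Lemma 2

Admissibility gives two descriptions of $\mathcal S$.

- It is spanned by matrices $\alpha\beta^T+\beta\alpha^T$ with $\alpha\alpha^T\in\mathcal S$. For a variance, take $\alpha=\beta=e_v$. For a star, let $\alpha$ indicate its center and $\beta$ hold its weights. For a clique, let $\alpha=\beta$ be its loading vector.
- It is defined by equations $\gamma^T\Omega\ell=0$. For an unconfounded pair, take $(\gamma,\ell)=(e_v,e_w)$. For adjacent tied edges with $\omega_{ca}=\kappa\omega_{cb}$, take $(e_c,e_a-\kappa e_b)$. These suffice because each class is connected.

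Let $U\in\Gamma$, and fix one generator and one equation. Put $\alpha_t=(U^t)^T\alpha$ and $\beta_t=(U^t)^T\beta$ for $t=0,1,2,\dots$. Since $U^t\in\Gamma$,

$$(\gamma^T\alpha_t)(\ell^T\alpha_t)=0,\qquad(\gamma^T\alpha_t)(\ell^T\beta_t)+(\gamma^T\beta_t)(\ell^T\alpha_t)=0.$$

The first identity makes one summand of the second vanish, so both vanish.

Because $U-I$ is nilpotent, each factor is a polynomial in $t$. Each summand therefore has a factor that is identically zero. It still vanishes when one factor is evaluated at $t=1$ and the other at $t=0$. By linearity in the generator,

$$(U\gamma)^T\Omega\ell=0=\gamma^T\Omega(U\ell)\quad\text{for all }\Omega\in\mathcal S.$$

Hence $U-I\in\mathfrak n$, and $\Gamma\subseteq I+\mathfrak n$.

Conversely, let $X\in\mathfrak n$. The operator $\Omega\mapsto X^T\Omega+\Omega X$ preserves $\mathcal S$, and so does its exponential. Thus $e^X\in\Gamma$. The map $X\mapsto e^X$ sends $\mathfrak n$ into $I+\mathfrak n$, and its derivative at zero is the identity. So $\Gamma$ contains a nonempty open subset of $I+\mathfrak n$. Being algebraic, it contains all of it. ∎

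### A.4 Proofs of Theorem 2 and Corollary 1

By Lemma 2, $F_\infty=\{\Lambda'\in\mathcal C:U\in\Gamma\}$. This set is contained in every $F_K$.

Fix a defining equation $(\gamma,\ell)$. The linear form $\Omega\mapsto(U\gamma)^T\Omega(U\ell)$ on $\mathcal S$ depends on at most $s$ entries of $\Lambda'$. Consider the tuples, consisting of these entries and $\Omega_1,\dots,\Omega_K$, for which the form is nonzero but vanishes on every $\Omega_k$. They form a semialgebraic set of dimension at most

$$s+K(\dim\mathcal S-1)<K\dim\mathcal S.$$

Generic $(\Omega_1,\dots,\Omega_K)$ avoid its projection. There are finitely many defining equations, so $F_K=F_\infty$.

Since $\Gamma$ is a group, the sets $F_\infty$ partition $\mathcal C$. Suppose $d\theta$ vanishes along them on a nonempty Zariski open set. That set is dense in every $F_\infty$ that it meets, so $\theta$ is constant on a generic $F_\infty$. Otherwise $\theta$ is nonconstant on a generic $F_\infty$, and hence on $F_K$ for every $K$.

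To decide which case holds, form the linear system $H\Delta\in\mathfrak n$ and compare its generic rank with and without the row $d\theta$. The entries are efficiently computable polynomials in $\Lambda$ of degree at most $2n$. Evaluation at a random point succeeds with high probability by the Schwartz–Zippel lemma. ∎

For Corollary 1, fewer than $K_0$ groups do not suffice, by Lemma 3(1). With $K_0$ groups the identified set is finite, so the affine space $F_\infty$ inside it equals $\{\Lambda\}$. Each of the finitely many other points has $U\notin\Gamma$, and one more generic group excludes them all. Finally, the solution space of (3) stabilizes by $K=\dim\mathcal S$, so polynomially many rank evaluations find $K_0$. ∎

### A.5 Proof of Theorem 3

**Case 1.** Let $\mathcal A_v$ be the affine space of vectors $a=e_v-\lambda'_v$, with $\lambda'_v$ supported on $\mathrm{pa}(v)$, such that $Ha$ vanishes on $N[w]$ for every $w$ unconfounded with $v$. By Lemmas 2 and 4, $U\in\Gamma$ exactly when column $v$ of $I-\Lambda'$ lies in $\mathcal A_v$ for every $v$. It suffices to compute these spaces and then impose $\mathcal C$.

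Proceed in topological order, keeping one point $\hat a_w$ of each space already computed. For each $w$ unconfounded with $v$, impose the following equations on $a$, for all $k$:

$$\hat a_w^T\Sigma_ka=0\qquad\text{if }w<v,\tag{7}$$

$$e_w^T\Sigma_ka=\sum_{p\in\mathrm{pa}(w)}\ \sum_{j\in\mathrm{pa}(v)\cup\{v\}}Z_w(p,j)\,\Sigma_k(p,j)\qquad\text{if }w>v.\tag{8}$$

Here $Z_w$ is an auxiliary unknown matrix shared by all groups. The system is linear. We show that its solutions $a$ are exactly $\mathcal A_v$.

Let $a\in\mathcal A_v$. Replacing columns $v$ and $w$ of $I-\Lambda$ by $a$ and $\hat a_w$ gives $U\in\Gamma$, so (7) holds. Equation (8) holds with $Z_w=\lambda_wa^T$.

Conversely, let $a$ be a solution and put $u=Ha$. The equations for $w$ involve a block of $\Sigma_k$ with at most $(d+1)^2$ entries. This block is a linear function of $\Omega_k$, and $K$ generic values span its range. The equations therefore hold for every $\Omega\in\mathcal S$.

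If $w<v$, then $(H\hat a_w)(w)=1$, and Lemma 4 shows that $u$ vanishes on $N[w]$.

If $w>v$, then (8) says that $\operatorname{tr}(\Omega Q)=0$ for all $\Omega\in\mathcal S$, where

$$Q=(He_w)u^T-\sum_{p,j}Z_w(p,j)(He_p)(He_j)^T.$$

Thus $Q(w,b)+Q(b,w)=0$ for all $b\in N[w]$. Row $w$ of $Q$ is $u^T$, because $p<w$. Column $w$ is zero, because $j\le v<w$. So $u$ again vanishes on $N[w]$, and $a\in\mathcal A_v$.

**Case 2.** The observed matrices span $\mathcal L=H^T\mathcal SH$. It suffices to find one upper unitriangular $A$ with $A^T\mathcal LA=\mathcal S$. By Lemma 2, we then have

$$F_\infty=\{\Lambda'\in\mathcal C:\ I-\Lambda'\in A(I+\mathfrak n)\}.$$

We use the standard stabilizer chain for a unipotent action. Order the entries $(a,b)$, $a\le b$, of a symmetric matrix lexicographically. The map $S\mapsto A^TSA$ adds to each entry a combination of earlier entries. All subspaces in the orbit of $\mathcal S$ therefore have reduced row echelon forms with the same pivots.

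List the free entries of this form as $z_1,z_2,\dots$, taking columns from left to right and each column from bottom to top. Restoring echelon form after applying $A$ only subtracts lower rows from higher rows. Hence $A$ changes $z_i$ by a polynomial in $A$ and $z_1,\dots,z_{i-1}$.

The matrices that preserve the values $z_1(\mathcal S),\dots,z_{i-1}(\mathcal S)$ thus form an algebraic subgroup $\Gamma_i$. On subspaces with these values, $\Gamma_i$ shifts $z_i$ by an additive homomorphism $\chi_i$.

Suppose the current subspace $\mathcal L$ first differs from $\mathcal S$ at $z_i$. A matrix carrying it to $\mathcal S$ lies in $\Gamma_i$, so $\chi_i\ne0$. A real algebraic group of unitriangular matrices is the exponential of its Lie algebra. So there is a strictly upper triangular $Y$ whose action at $\mathcal S$ has derivative $0$ on $z_1,\dots,z_{i-1}$ and derivative $1$ on $z_i$.

These conditions are linear in $Y$, and any solution lies in the Lie algebra of $\Gamma_i$. Apply $e^{tY}$ with $t=z_i(\mathcal S)-z_i(\mathcal L)$. The exponential is a finite sum, and it corrects $z_i$ while preserving the earlier entries. After at most $n^4$ steps we reach $\mathcal S$. The product of the matrices used is the required $A$. ∎

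### A.6 Proofs of Corollaries 2 and 3

**Corollary 2.** Let $\Sigma^{ij}$ and $\Omega^{ij}$ be the observed and error covariances between copies $i$ and $j$. For $i\le j$,

$$\Sigma^{ij}+\Sigma^{ji}=H^T(\Omega^{ij}+\Omega^{ji})H.$$

The $T(T+1)/2$ middle matrices range over an open subset of $\mathcal S^{T(T+1)/2}$. The formula from Theorem 1 is an identity of rational functions, so it applies whether or not they are positive definite.

If $\theta$ fails at capacity $d$, it fails at capacity $2d+1$. By Theorems 1 and 2, it is nonconstant on $F_\infty$. For $\Lambda'\in F_\infty$ and an unconfounded pair $\{v,w\}$, Lemma 4 gives $u_v^T\Omega^{ij}u_w=0$ for all $i,j$. So every such $\Lambda'$ fits the data, for every $T$. ∎

**Corollary 3.** Express each $\mathbf x_v$ in an orthonormal eigenbasis of $W$. Different eigenvectors give uncorrelated models. An eigenvector with eigenvalue $t_k$ gives the model $(\Lambda(t_k),\Omega_k)$.

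Repeat the count in A.4. The form attached to a defining equation now depends on at most $2s$ coefficients, and it is a polynomial in $t$ of degree at most $2q$. Unless it vanishes identically, it is nonzero at $2s+1$ or more eigenvalues. This imposes more than $2s$ independent conditions on the $\Omega_k$. For generic $\Omega_k$, every compatible candidate therefore has $U(t)\in\Gamma$ for all $t$. Every such candidate is compatible, and Lemma 2 gives the stated affine space.

Finally, if a connected network has diameter $j$, then $I,W,\dots,W^j$ are linearly independent. So $W$ has at least $j+1$ distinct eigenvalues. ∎
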